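# Minimax Limits of Induced ROC Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-specific receiver operating characteristic (ROC) curves are commonly estimated by the induced methodology, which fits the healthy and diseased groups separately and composes the two fits. We show that this has a cost that no choice of fitting method can remove. We work in a Hölder class that leaves the measurement scale of the marker arbitrary and allows regular, possibly disconnected, covariate supports. The conditional distribution functions and the ratio of the covariate densities have smoothness $\alpha$ in $p$ covariates. Away from its endpoints, the ROC curve has positive slope, smoothness $\gamma\ge\alpha$ in the covariates and smoothness $s>1$ in the false positive rate. Uniformly over this class, no induced estimator converges faster than $n^{-\beta/(2\beta+p)}$, where $\beta=\min(\gamma,s\alpha)$. For $\alpha\le1$ and $s\le2$ this is the exact minimax rate among induced estimators. For $s\le2$ and every $\alpha$, we also determine the minimax rate among all estimators, up to logarithms. It is polynomially faster whenever $\gamma>s\alpha$. With one covariate, the bound for induced estimators holds under the uniform design. The bound also limits posterior contraction under every pair of independent priors, including dependent Dirichlet process mixtures.

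**Keywords:** Conditional ROC curve, induced methodology, minimax rate, posterior contraction, transformation invariance

## 1 Introduction

How well a biomarker separates diseased from healthy subjects often depends on covariates such as age. If $F_0(\cdot\mid x)$ and $F_1(\cdot\mid x)$ are the marker distribution functions in the healthy and diseased groups at covariate value $x$, this dependence is described by the conditional ROC curve
$$
\mathrm{ROC}(u\mid x)=1-F_1\{F_0^{-1}(1-u\mid x)\mid x\},\qquad 0<u<1 .
$$
The curve is unchanged by increasing transformations of the marker. It can also be much simpler than $F_0$ and $F_1$, since a covariate may move the marker in a complicated way in both groups without affecting its accuracy.

Two methodologies are in use. The induced one estimates $F_0$ and $F_1$ separately and substitutes the estimates into the formula (Pepe 1998; Faraggi 2003; Rodríguez-Álvarez et al. 2011a). The direct one fits a regression model to the ROC curve itself (Alonzo and Pepe 2002; Cai 2004). Inácio de Carvalho et al. (2013) freed the induced methodology from location–scale assumptions by placing independent dependent Dirichlet process (DDP) mixture priors on the two groups. They justified their model by a support theorem for the ROC curves, and their simulations suggested that its generality costs little. Their work raises a basic question. Once each group is modeled with complete flexibility, is anything lost by modeling the groups separately?

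Existing results do not answer it. Asymptotic theory is available for particular kernel estimators in location–scale models (Yao et al. 2010; González-Manteiga et al. 2011), and the two methodologies have been compared by simulation (Rodríguez-Álvarez et al. 2011b); see Pardo-Fernández et al. (2014) for a review. In causal inference, standard separate fits are known to be inefficient for a smooth difference of rough regression functions (Künzel et al. 2019), and minimax rates for that difference are known (Kennedy et al. 2024; Liu and Neykov 2026). Closest to our problem, Givens et al. (2024) give upper bounds for a doubly robust estimator of the conditional quantile–quantile map $F_1^{-1}\circ F_0$. Their bounds assume smoothness of a difference of distribution functions, rather than of the map itself. We know of no lower bound that separates all induced ROC estimators from the unrestricted optimum.

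In this work we prove such a bound for a Hölder class that is invariant under changes of the marker scale. The smoothness of the ROC curve in the covariates helps induced estimators only up to a saturation point, whereas an estimator that uses both samples jointly continues to improve. The proof rests on two ideas that we believe are new here. First, an accurate induced estimator imposes an order on the medians of its fitted healthy quantiles. Second, repeated changes of the marker scale can be used to build a cycle in this order. Other ingredients are borrowed. Moving along a path of nearby distributions is familiar from bias–variance lower bounds (Low 1995; Derumigny and Schmidt-Hieber 2023). Disconnected designs follow Audibert and Tsybakov (2007), moment matching follows Lepski et al. (1999), and our joint estimator iterates the usual one-step correction with sample splitting (Chernozhukov et al. 2018).

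Section 2 describes the model class and two estimators. Section 3 states the minimax results, and Section 4 applies them to Bayesian ROC regression. Section 5 discusses their scope. The proofs are in the appendices.

## 2 The framework

### 2.1 The model class

We observe two independent random samples $(X_{hi},Y_{hi})$, $i=1,\dots,n$, from the healthy ($h=0$) and diseased ($h=1$) groups. The covariate $X_h$ has density $g_h$ on $[0,1]^p$. We work with
$$
R(v\mid x)=F_1\{F_0^{-1}(v\mid x)\mid x\}=1-\mathrm{ROC}(1-v\mid x),
$$
and write $R'$ for its derivative in $v$. Fix $\iota\in(0,1/2)$, and put $I=[\iota,1-\iota]$ and $I^+=[\iota/2,1-\iota/2]$. Let $B(x,b)$ be the cube with center $x$ and side $2b$, and let $\Phi$ be the standard normal distribution function.

Fix $L\ge4^p$. The Hölder norm of order $k>0$ is the maximum of the suprema of the derivatives of order at most $\lceil k\rceil-1$ and of the Hölder constants, with exponent $k-\lceil k\rceil+1$, of the derivatives of order $\lceil k\rceil-1$. A function of the covariates belongs to $\mathcal H^k$ if it extends to $\mathbb R^p$ with norm at most $L$. The class $\mathcal H^\infty$ consists of the constants in $[-L,L]$.

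For $\alpha>0$, $\gamma\in[\alpha,\infty]$ and $s>1$, let $\mathcal P$ be the set of models satisfying the following conditions.

**(A1)** The densities $g_0,g_1$ vanish outside a common compact set $S$ and lie in $[1/L,L]$ on it. The set $S\cap B(x,b)$ has volume at least $b^p/L$ for all $x\in S$ and $b\le1$. The ratio $r=g_1/g_0$ belongs to $\mathcal H^\alpha$.

**(A2)** Each $F_h(\cdot\mid x)$ is continuous, and $F_h(y\mid\cdot)\in\mathcal H^\alpha$ for every $y$.

**(A3)** On $I^+$, each $R(\cdot\mid x)$ has Hölder norm of order $s$ at most $L$, and $R'\ge1/L$. For $v\in I^+$, both $R(v\mid\cdot)$ and $R'(v\mid\cdot)$ belong to $\mathcal H^\gamma$.

The first two requirements in (A1) are the strong density assumption of Audibert and Tsybakov (2007). No smoothness in $y$ is imposed, so $\mathcal P$, like the ROC curve, is invariant under increasing homeomorphisms of the marker scale. When $\gamma=\infty$ the curve does not depend on the covariates, and we read $\gamma/(2\gamma+p)$ as $1/2$.

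The risk of an estimator is
$$
\mathcal R(\hat R)=\sup_{P\in\mathcal P}\ \sup_{x\in S,\,v\in I}E_P|\hat R(v\mid x)-R(v\mid x)| .
$$
Positive constants $c,C$ depend only on $(\alpha,\gamma,s,p,L,\iota)$ and may change from line to line.

### 2.2 The induced estimators

We call $\hat R$ *induced* if
$$
\hat R(v\mid x)=\hat F_1\{\hat F_0^{-1}(v\mid x)\mid x\},\tag{1}
$$
where $\hat F_h(\cdot\mid x)$ is a distribution function computed from sample $h$ alone. The two fits may be randomized independently. Apart from measurability they are arbitrary. In particular, they may be designed for ROC estimation and need not be consistent for $F_0$ and $F_1$.

### 2.3 Two local polynomial estimators

Fix an integer $\ell\ge\alpha$, with $\ell\ge\gamma$ if $\gamma<\infty$. Given $x$ and a bandwidth $b\le1$, let $U(x')$ be the vector of monomials of degree at most $\ell$ in $(x'-x)/b$, starting with the constant, multiplied by $1\{x'\in B(x,b)\}$. From $k$ observations per group, form $\hat\Gamma_h=(kb^p)^{-1}\sum_iU(X_{hi})U(X_{hi})^\top$. Let $\hat\Gamma_h^-$ be its inverse if its eigenvalues are at least $\lambda_0/2$, and zero otherwise, with $\lambda_0$ as in Appendix B.1. With $e_1$ the first unit vector, put
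$$
\mathcal L_{hh'}[Z]=e_1^\top\hat\Gamma_h^-\,\frac1{kb^p}\sum_{i=1}^kU(X_{h'i})\,Z(X_{h'i},Y_{h'i}).
$$

*The induced estimator.* Let
$$
\tilde F_h(y\mid x)=\mathcal L_{hh}[1\{Y\le y\}],\qquad 
\hat F_h(y\mid x)=\min\Big\{1,\sup_{y'\le y}\tilde F_h(y'\mid x)\Big\},\tag{2}
$$
with $\hat F_h=\Phi$ if $\hat\Gamma_h^-=0$, and use (1). We take the running maximum because it commutes with increasing maps.

*The joint estimator.* Put $\delta_n=(\log n/n)^{\alpha/(2\alpha+p)}$. From the first half of each sample, with bandwidth $\delta_n^{1/\alpha}$, compute $\hat q(v\mid x)=\hat F_0^{-1}(v\mid x)$ by (2), and $\hat r=\mathcal L_{01}[1]$ truncated to $[0,L]$. From the second halves take $J=\lceil\log_2n\rceil$ disjoint folds of sizes $n_j=\lfloor n/\{4(J+1-j)^2\}\rfloor$.

Start from $\hat R_0=0$. Let $\hat D_{j-1}(v\mid x)$ be the difference quotient of $\hat R_{j-1}(\cdot\mid x)$ between $v$ and $v\pm\Delta$, truncated to $[0,L]$. Here $\Delta$ is a constant multiple of $\delta_n$, specified in Appendix B.3, and the sign is chosen so that $v\pm\Delta\in I$. On fold $j$, with bandwidth $n^{-1/(2\gamma+p)}$, compute
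$$
\hat R_j(v\mid x)=\mathcal L_{11}\big[1\{Y\le\hat q(v\mid X)\}\big]-\mathcal L_{10}\big[\hat r(X)\hat D_{j-1}(v\mid X)\big(1\{Y\le\hat q(v\mid X)\}-v\big)\big],\tag{3}
$$
truncated to $[0,1]$. The estimator is $\hat R_J$.

## 3 The results

### 3.1 The rate of the induced methodology

The lower bounds in our main theorem are proved in Appendix A, and the upper bound in Appendix B.

**Theorem 1.** *Let $\alpha>0$, $\gamma\in[\alpha,\infty]$, $s>1$ and $\beta=\min(\gamma,s\alpha)$. The following hold for all large $n$.*

*(i) For every induced estimator there are $P\in\mathcal P$, $x\in S$ and $v\in I$ with*
$$
P\big\{|\hat R(v\mid x)-R(v\mid x)|>c\,n^{-\beta/(2\beta+p)}\big\}>1/5 .
$$
*The covariate distribution can be taken to be known and the same in both groups. If $p=1$, it can be taken uniform.*

*(ii) For every $p$, the inequality in (i) holds with the rate $n^{-s\alpha/(2s\alpha+1)}$, for a model with uniform covariates whose ROC curve does not depend on $x$.*

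*(iii) If $\alpha\le1$ and $s\le2$, the induced estimator (2) with $b=n^{-1/(2\beta+p)}$ has risk at most $Cn^{-\beta/(2\beta+p)}$. Hence, in this case,*
$$
\inf_{\hat R\ \mathrm{induced}}\mathcal R(\hat R)\asymp n^{-\beta/(2\beta+p)} .
$$

The exponent $s\alpha$ has a simple origin for the estimator (2). Over a window of width $b$, $F_0(y\mid x)$ varies by about $b^\alpha$. Averaging over the window therefore fails to commute with the nonlinear map $R$ by about $b^{s\alpha}$. Part (i) says that no pair of separate fits improves on the rate that this error suggests.

### 3.2 The unrestricted rate

The next theorem is proved in Appendices B and C.

**Theorem 2.** *Let $\alpha>0$, $\gamma\in[\alpha,\infty]$ and $1<s\le2$. For all large $n$,*
$$
c\big\{n^{-\gamma/(2\gamma+p)}+(\delta_n/\log n)^s\big\}\le\inf_{\hat R}\mathcal R(\hat R)\le\mathcal R(\hat R_J)\le C\big\{n^{-\gamma/(2\gamma+p)}+\delta_n^s\big\},
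$$
*where the infimum is over all estimators.*

The unrestricted minimax exponent is thus $\min\{\gamma/(2\gamma+p),\,s\alpha/(2\alpha+p)\}$. If $\gamma>s\alpha$, both entries exceed $s\alpha/(2s\alpha+p)$. If $\gamma\le s\alpha$, the minimum is $\gamma/(2\gamma+p)$. This gives the comparison we sought.

**Corollary 1.** *Let $1<s\le2$. If $\gamma>s\alpha$, every induced estimator is suboptimal on $\mathcal P$ by a power of $n$. If $\alpha\le1$, some induced estimator attains the minimax rate if and only if $\gamma\le s\alpha$.*

The classes decrease as $s$ grows. So if $s\ge2$, $\alpha>p/2$ and $\gamma=\infty$, the joint estimator built for $s=2$ is $\sqrt n$-consistent. By Theorem 1(ii), no induced estimator is uniformly $\sqrt n$-consistent, even with uniform covariates. Table 1 gives examples.

| $p$ | $\alpha$ | Best induced estimator | Best estimator |
|---|---|---|---|
| 1 | 1 | $n^{-2/5}$ | $n^{-1/2}$ |
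| 1 | 2 | no faster than $n^{-4/9}$ | $n^{-1/2}$ |
| 3 | 1 | $n^{-2/7}$ | $n^{-2/5}$, up to logarithms |

Table 1: Rates over $\mathcal P$ for $s=2$ and $\gamma=\infty$.

## 4 Application to Bayesian ROC regression

### 4.1 Independent priors

Under independent priors, the posterior for $(F_0,F_1)$ is a product of two factors, each depending on one sample. The ROC curve of a posterior draw is then a randomized induced estimator. This remains true if each prior depends on $n$ and on its own group's data, as in the specification of Inácio de Carvalho et al. (2013). Theorem 1(i) therefore yields the following.

**Corollary 2.** *In the setting of Theorem 1, for every such pair of priors and all large $n$, there are $P\in\mathcal P$, $x\in S$ and $v\in I$ with*
$$
E_P\,\Pi\big(|R(v\mid x)-R_P(v\mid x)|>c\,n^{-\beta/(2\beta+p)}\ \big|\ \mathrm{data}\big)>1/5,
$$
*where $R_P$ is the true curve.*

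For $s\le2$ and $\gamma>s\alpha$, then, no independent priors give uniform contraction at the minimax rate. Adding knots, replacing splines by Gaussian processes, or letting the DDP weights depend on the covariates cannot change this. Moreover, at this $P$, a 90% credible interval cannot both cover the truth and have length at most $cn^{-\beta/(2\beta+p)}$ with probability $0.9$ or more, because $0.9^2>4/5$.

### 4.2 Fits that are accurate for the marker distributions

Priors are usually chosen to estimate $F_0$ and $F_1$ well. Such fits face a stronger restriction, already in Gaussian location models. It is proved in Appendix A.3.

**Theorem 3.** *Let the covariates be uniform, and fix $x_0\in[0,1]^p$ and $h\in\{0,1\}$. Suppose that an induced estimator satisfies*
$$
P\{|\hat R(v\mid x_0)-v|>\varepsilon\}\le\tfrac15,\qquad P\{|\hat F_h(y\mid x_0)-F_h(y\mid x_0)|>\delta\}\le\tfrac15
$$
*for all $v\in I$, all $y$, and all $P\in\mathcal P$ of the form $F_0=F_1=\Phi\{y+\xi(x)\}$. If $\varepsilon,\delta>0$ and $\varepsilon+\delta\le c$, then $n\varepsilon^2(\varepsilon+\delta)^{p/\alpha}\ge c$.*

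Thus, if either group is fitted uniformly at the usual rate $n^{-\alpha/(2\alpha+p)}$, the induced curve converges no faster than that rate in the worst case, however simple the true curve is.

## 5 Concluding remarks

Flexibility within each group does not make up for fitting the groups separately. On $\mathcal P$, for $s\le2$, an optimal procedure must link the two samples once $\gamma>s\alpha$. In (3) the link is the estimated ROC slope, which converts errors in the healthy quantiles into corrections for the diseased sample.

The results have limits. For $\alpha>1$ or $s>2$ we prove a lower bound for induced estimators but do not determine their exact rate. For $p\ge2$ the sharp bound uses a disconnected design, and under the uniform design the saturation bound we prove is the weaker Theorem 1(ii). The models behind Theorem 1 have very irregular marker scales, so that theorem does not apply to classes with uniformly smooth marker densities, although Theorem 3 does. Posterior means of the ROC curve, and curves smoothed after the composition (1), are not induced in our sense. Finally, both of our estimators use the smoothness indices, and we have not studied adaptation.

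## Appendix A: Lower bounds for induced estimators

Throughout the appendices, $\chi:\mathbb R^p\to[0,1]$ is a fixed smooth function that equals one on $[-1,1]^p$ and is supported in $(-2,2)^p$.

### A.1 The order imposed by an induced estimator

Fix a common covariate law $\mu$ satisfying (A1), a point $x_0\in S$, and an induced estimator. All fits are evaluated at $x_0$.

A *state* is a function $f(y,x)$ such that each $f(\cdot,x)$ is an increasing homeomorphism of $\mathbb R$ and $\Phi\circ f$ satisfies (A2). A smooth map $\rho:\mathbb R\to\mathbb R$ is *mild* if $\rho-\mathrm{id}$ has Hölder norm of order $s$ at most $\kappa$. We fix $\kappa\le1/2$ so small that $\Phi\circ\rho\circ\Phi^{-1}$ satisfies (A3) for every mild $\rho$. Compositions are written as products.

If $f$ and $\rho f$ are states and $\rho$ is mild, then the pair $(F_0,F_1)=(\Phi f,\Phi\rho f)$ lies in $\mathcal P$. Its curve $R=\Phi\rho\Phi^{-1}$ does not depend on $x$. Assume that, for some small $\varepsilon>0$,
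$$
P\{|\hat R(v\mid x_0)-R(v\mid x_0)|>\varepsilon\}\le1/5\quad\text{for all such pairs and all }v\in I.\tag{4}
$$

Call $z$ a *level* if $\Phi(z)\in I$. Let $q(f,z)$ be the smallest median of $\hat q_z=\hat F_0^{-1}\{\Phi(z)\}$ when the healthy sample comes from $\Phi f$. Put $\varepsilon'=C_0\varepsilon$, with $C_0$ chosen so that $|\Phi(z\pm\varepsilon')-\Phi(z)|>2\varepsilon$ at every level.

**Lemma 1.** *Assume (4), and let $z,z'$ be levels.*

*(a) Let $f,\rho f$ be states with $\rho$ mild. If $z'\ge\rho(z)+\varepsilon'$, then $q(f,z)<q(\rho f,z')$. If $z'\le\rho(z)-\varepsilon'$, then $q(f,z)>q(\rho f,z')$.*

*(b) Let $f,f'$ be states whose $n$-sample laws are at total variation distance less than $1/6$. If $z'\ge z+\varepsilon'$, then $q(f',z)<q(f,z')$. This part uses (4) only for the pair $(\Phi f,\Phi f)$.*

*Proof.* Consider the pair $(\Phi f,\Phi\rho f)$. The events $\hat q_z\ge q(f,z)$ and $\hat F_1\{q(f,z)\}>\Phi\rho(z)+\varepsilon$ are independent, and the first has probability at least $1/2$. Since $\hat F_1$ is monotone, together they force an error larger than $\varepsilon$. By (4) and the symmetric argument,
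$$
P[\hat F_1\{q(f,z)\}>\Phi\rho(z)+\varepsilon]\le\tfrac25,\qquad P[\hat F_1\{q(f,z)\}<\Phi\rho(z)-\varepsilon]\le\tfrac25 .\tag{5}
$$

For (a), apply (5) also to the pair $(\Phi\rho f,\Phi\rho f)$, under which $\hat F_1$ has the same law. If $z'\ge\rho(z)+\varepsilon'$, then with probability at least $1/5$,
$$
\hat F_1\{q(f,z)\}\le\Phi\rho(z)+\varepsilon<\Phi(z')-\varepsilon\le\hat F_1\{q(\rho f,z')\}.
$$
The two arguments are deterministic, so $q(f,z)<q(\rho f,z')$. The other case is symmetric.

For (b), consider the pair $(\Phi f,\Phi f)$. By (5), $\hat F_1\{q(f,z')\}>\Phi(z)+\varepsilon$ with probability at least $3/5$. Independence and (4) give $P\{\hat q_z\ge q(f,z')\}\le1/3$. Under $f'$ this event has probability less than $1/2$, so $q(f',z)<q(f,z')$. ∎

These conclusions are inequalities between numbers. They can be chained any number of times without accumulating error probability.

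### A.2 Proof of Theorem 1(i) and (ii)

If $\gamma\le s\alpha$, part (i) follows from the two-point bound in Appendix C.1. It therefore suffices to show that (4) fails for $\varepsilon=cn^{-s\alpha/(2s\alpha+d)}$, with $d=1$ under the uniform design and with $d=p$ under a second design.

We shift the marker distribution on one small piece of the covariate space at a time. The estimator can react only slightly to each piece. After each piece, a change of marker scale cancels its reaction. In the end the whole distribution has been shifted while the fitted quantile has not followed, which contradicts Lemma 1.

**Step 1: the designs.** Choose $w\asymp n^{-1/(2s\alpha+d)}$ with $1/(2w)$ an integer. We construct smooth functions $\xi_0,\dots,\xi_N:\mathbb R^p\to[0,2\pi]$, with derivatives of order $k$ bounded by $C_kw^{-k}$, such that $\xi_0=0$ and $\xi_N=2\pi$ on $S$, and
$$
\mu(0<\xi_i<2\pi)\le Cw^d,\qquad\mu(\xi_i\ne\xi_{i+1})\le Cw^d.\tag{6}
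$$

For the uniform design, take $N=1+1/w$ and $\xi_i(x)=2\pi\chi_0(i-x_1/w)$. Here $\chi_0:\mathbb R\to[0,1]$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$.

For the second design, let $\mu$ be uniform on
$$
S_w=\Big(\bigcup_{0\le k<1/(2w)}[2kw,(2k+1)w]\Big)^p .
$$
Its density is $2^p$, and $S_w\cap B(x,b)$ has volume at least $(b/4)^p$ for $x\in S_w$ and $b\le1$. So (A1) holds. Let $x^{(1)},\dots,x^{(N)}$ be the centers of its $N=(2w)^{-p}$ cubes. The functions $\chi_j(x)=\chi\{2(x-x^{(j)})/w\}$ have disjoint supports, and $\chi_j=1$ on cube $j$. Take $\xi_i=2\pi\sum_{1\le j\le i}\chi_j$.

**Step 2: the change of scale.** Let $\mathbb G$ be the group of lifts to $\mathbb R$, through $z\mapsto e^{\mathrm iz}$, of the orientation-preserving Möbius transformations of the unit circle. We use the following standard facts (see Ghys 2001). The group is a connected three-dimensional Lie group, acting smoothly on $\mathbb R$, whose Lie algebra is simple and is spanned by the vector fields $1$, $\cos z$ and $\sin z$. It contains the translations $\tau_t(z)=z+t$, and all its elements commute with $\tau_{2\pi}$.

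The conjugates of the generator of the translations span a nonzero ideal, hence the whole Lie algebra. So there are $A_1,A_2,A_3\in\mathbb G$ such that
$$
(t_1,t_2,t_3)\mapsto(A_1\tau_{t_1}A_1^{-1})(A_2\tau_{t_2}A_2^{-1})(A_3\tau_{t_3}A_3^{-1})
$$
is a diffeomorphism from a neighborhood of zero onto a neighborhood $V$ of the identity.

Let $\sigma\in\mathbb G$ be the flow of $-\sin z$ at a positive time so small that $\tau_\zeta\sigma\tau_{-\zeta}\sigma^{-1}\in V$ for all $\zeta\in[0,2\pi]$. This commutator is the identity at $\zeta=0$ and $\zeta=2\pi$. Hence there are smooth functions $t_1,t_2,t_3$ on $[0,2\pi]$, vanishing at both endpoints, with
$$
(A_1\tau_{t_1(\zeta)}A_1^{-1})(A_2\tau_{t_2(\zeta)}A_2^{-1})(A_3\tau_{t_3(\zeta)}A_3^{-1})\,\sigma\tau_\zeta=\tau_\zeta\sigma .\tag{7}
$$
Also, for some $\theta>0$,
$$
\sigma(1)=1-\theta,\qquad\sigma(-1)=-1+\theta.\tag{8}
$$
For each $A\in\{\sigma,\tau_{2\pi},A_1^{\pm1},A_2^{\pm1},A_3^{\pm1}\}$, fix a smooth path $A^{(u)}$, $0\le u\le1$, in $\mathbb G$ from the identity to $A$. None of these choices depends on $n$.

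**Step 3: two moves.** Put $a=c_1w^\alpha$, with $c_1$ fixed in Step 5, and write $\varepsilon=\eta a^s$. We derive a contradiction when $\eta$ is a small enough constant. Define $Q(f,z)=q(af,az)$. Below, $z$ stays in a fixed bounded interval, so $az$ is a level for large $n$. Step 5 checks that every function to which Lemma 1 is applied is a state.

*Move 1.* For each $A$ listed above, there is a constant $C$ such that
$$
Q(Af,z^-)<Q(f,z)<Q(Af,z^+)\quad\text{if }z^-\le A(z)-C\eta\text{ and }z^+\ge A(z)+C\eta.\tag{9}
$$

To see this, divide the path into $K$ steps $\rho_k=A^{(k/K)}(A^{((k-1)/K)})^{-1}$. The periodic functions $\rho_k-\mathrm{id}$ and their derivatives up to order $\lceil s\rceil$ are $O(1/K)$. Hence $z\mapsto a\rho_k(z/a)-z$ has Hölder norm of order $s$ at most $Ca^{1-s}/K$. The maps $z\mapsto a\rho_k(z/a)$ are therefore mild for some $K\le Ca^{1-s}$.

Let $1/C'$ be a positive lower bound for the derivatives of all the $A^{(u)}$, and put $z_k=A^{(k/K)}(z+kC'\varepsilon'/a)$. Then $z_k\ge\rho_k(z_{k-1})+\varepsilon'/a$, so Lemma 1(a) gives $Q(f,z)<Q(Af,z_K)$. Moreover,
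$$
z_K\le A(z)+CK\varepsilon/a\le A(z)+C\eta .
$$
Since $\varepsilon'/a\le C\eta$, one more application of Lemma 1(a), with the identity map, gives the right inequality in (9). The left one is symmetric.

*Move 2.* If $|\psi(x)|\le C$ and $\mu(\psi\ne0)\le Cw^d$, then
$$
Q(f,z)<Q(f+\psi,z^+)\quad\text{if }z^+\ge z+C\eta.\tag{10}
$$

Indeed, under the state $a(f+u\psi)$ and given $X=x$, the variable $af(Y,x)$ is $N\{-au\psi(x),1\}$, and it determines $Y$. Changing $u$ by $1/K$ therefore gives an $n$-sample Kullback–Leibler divergence of at most $Cna^2w^d/K^2$. Since $nw^d\asymp a^{-2s}$, Pinsker's inequality makes the total variation distance less than $1/6$ for some $K\le Ca^{1-s}$. Applying Lemma 1(b) $K$ times raises $z$ by $K\varepsilon'/a\le C\eta$, which proves (10).

**Step 4: the cycle.** Let $f_i(y,x)=\xi_i(x)+\sigma^i(y)$, where $\sigma^i$ is the $i$th iterate. Starting from $f_i$, perform the following operations.

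1. Apply $\sigma$.
2. For $j=3,2,1$ in turn, apply $A_j^{-1}$, add $t_j\{\xi_i(x)\}$, and apply $A_j$.
3. Add $\xi_{i+1}(x)-\xi_i(x)$.

By (7), the first two operations produce $\xi_i(x)+\sigma^{i+1}(y)$, so the third produces $f_{i+1}$. Each application is an instance of Move 1. By (6), and because $t_j(0)=t_j(2\pi)=0$, each addition is an instance of Move 2.

Now follow the argument $z$, starting from $z=1$. The first operation takes it to $\sigma(1)+C\eta$. Each of the three rounds in the second operation changes it by at most $C\eta$, because $A_j$ undoes $A_j^{-1}$ and is Lipschitz. The third operation also changes it by at most $C\eta$. The constants do not depend on $i$ or $n$. By (8), if $\eta$ is small compared with $\theta$, we may finish at $z=1$. Thus $Q(f_i,1)<Q(f_{i+1},1)$ for every $i$, and
$$
Q(f_0,1)<Q(f_N,1).\tag{11}
$$

On $S$ we have $f_0=\mathrm{id}$ and $f_N=\tau_{2\pi}\sigma^N$, so there is also a route from $f_0$ to $f_N$ that does not involve $x$. The left inequality in (9) and (8) give $Q(\sigma^{i+1},-1)<Q(\sigma^i,-1)$ for every $i$. Since $1<2\pi-1$, the same inequality gives $Q(\tau_{2\pi}\sigma^N,1)<Q(\sigma^N,-1)$. With Lemma 1(a) for the identity map, we obtain
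$$
Q(f_N,1)<Q(f_0,-1)<Q(f_0,1),
$$
which contradicts (11).

**Step 5: all functions used are states.** Every $f$ met on the first route, including those inside the moves, is an increasing homeomorphism in $y$ and has the form
$$
f(y,x)=\Psi\{\xi_i(x),\xi_{i+1}(x),\sigma^i(y)\}.
$$
Here $\Psi(\zeta,\zeta',z)-z$ is smooth and $2\pi$-periodic in $z$, and $\Psi$ belongs to one of finitely many smooth families indexed by $u\in[0,1]$. These families do not depend on $i$, $n$ or $c_1$.

Hence, for each $y$, the function $x\mapsto\Phi\{af(y,x)\}-\Phi\{a\sigma^i(y)\}$ has derivatives of order $k$ bounded by $Caw^{-k}$, for $0\le k\le\lceil\alpha\rceil$. Its Hölder norm of order $\alpha$ is at most $Caw^{-\alpha}=Cc_1$. Choosing $c_1$ to make this at most one gives (A2). The functions on the second route do not depend on $x$, so they satisfy (A2) trivially.

Thus (4) fails for $\varepsilon=\eta a^s\asymp n^{-s\alpha/(2s\alpha+d)}$. ∎

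### A.3 Proof of Theorem 3

Let $f=y+\xi(x)$ be a state, and write $F=\Phi f(\cdot,x_0)$ and $q=q(f,z)$. We first show that $|F(q)-\Phi(z)|\le\varepsilon+\delta$.

For $h=1$ this follows from (5) with $\rho=\mathrm{id}$ and the accuracy of $\hat F_1$, since $2/5+1/5<1$. For $h=0$, the event $\hat F_0(q)\ge\Phi(z)$ has probability at least $1/2$, so $F(q)\ge\Phi(z)-\delta$. For each $y<q$, the event $\hat F_0(y)<\Phi(z)$ also has probability at least $1/2$, so $F(y)\le\Phi(z)+\delta$. Continuity gives the claim. Consequently, for some $C_2\ge C_0$,
$$
|q(f,z)+\xi(x_0)-z|\le C_2(\varepsilon+\delta).
$$

Take $a=4C_2(\varepsilon+\delta)$, $w=(a/c_1)^{1/\alpha}$ and $\xi(x)=a\chi\{(x-x_0)/w\}$. For small $c_1$, the functions $y+u\xi$, $0\le u\le1$, are states. As in Move 2, Lemma 1(b) connects $y$ to $y+\xi$ in $K\le1+Ca(nw^p)^{1/2}$ steps. If $K\varepsilon'$ is a level, then
$$
-a/4\le q(y,0)<q(y+\xi,K\varepsilon')\le K\varepsilon'-3a/4,
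$$
so $K\varepsilon'\ge a/2$. If it is not a level, the same bound holds because $a$ is small. Since $\varepsilon'\le a/4$, we conclude that $\varepsilon(nw^p)^{1/2}\ge c$, which is the assertion. ∎

## Appendix B: Upper bounds

By monotonicity and the continuity of $R$, we have $F_1(y\mid x)=R\{F_0(y\mid x)\mid x\}$ whenever $F_0(y\mid x)$ lies in the interior of $I^+$.

### B.1 Local polynomial facts

Fix $x\in S$ and let $\Gamma_h=E\hat\Gamma_h$. For a nonzero polynomial of degree at most $\ell$, the infimum of the integral of its square over subsets of $[-1,1]^p$ of volume at least $1/L$ is positive. This infimum is continuous in the coefficients. By compactness and (A1), the eigenvalues of $\Gamma_h$ are at least a constant $\lambda_0>0$.

Define $K_h(x')=b^{-p}e_1^\top\Gamma_h^{-1}U(x')g_h(x')$. This kernel is supported in $S\cap B(x,b)$, is bounded by $Cb^{-p}$, and reproduces polynomials of degree at most $\ell$. Hence
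$$
\Big|\int K_h\varphi-\varphi(x)\Big|\le Cb^{t}\qquad(\varphi\in\mathcal H^t,\ t\le\ell+1),\tag{12}
$$
with zero error for constants. The kernel $K_0$ is unchanged if $g_0$ is replaced by $r(x)g_0$. If $\alpha\le1$, the latter is within $Cb^\alpha$ of $g_1$ on $B(x,b)$, so
$$
\int|K_1-K_0|\le Cb^\alpha.\tag{13}
$$

Whether or not the inverse is set to zero, $\|\hat\Gamma_h^--\Gamma_h^{-1}\|\le C\|\hat\Gamma_h-\Gamma_h\|$. A variance bound therefore gives, for $|Z|\le C$,
$$
E\Big|\mathcal L_{hh'}[Z]-\int K_h\frac{g_{h'}}{g_h}\,E(Z\mid X_{h'}=x')\,dx'\Big|\le C(kb^p)^{-1/2}.\tag{14}
$$

For $Z=1\{Y\le y\}$ we also use two standard empirical process bounds. For a VC-subgraph class with envelope $1\{X\in B(x,b)\}$, the supremum $W$ of the absolute centered sample means satisfies $EW\le C(b^p/k)^{1/2}$ (van der Vaart and Wellner 1996, Theorem 2.14.1). Further, $W\le C\{EW+(tb^p/k)^{1/2}+t/k\}$ with probability at least $1-e^{-t}$ (Bousquet 2002). So (14) holds with a supremum over $y\le\infty$ inside the expectation. If $kb^p\ge\log n$, this supremum is at most $C\{\log n/(kb^p)\}^{1/2}$ with probability at least $1-n^{-2}$.

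### B.2 Proof of Theorem 1(iii)

Let $\bar F_h(y)=\int K_h(x')F_h(y\mid x')\,dx'$. This function is continuous, tends to zero at $-\infty$, and is within $Cb^\alpha$ of $F_h(y\mid x)$.

Suppose that $z=\bar F_0(y)\in[3\iota/4,1-3\iota/4]$, and put $e(x')=F_0(y\mid x')-z$. Then $\int K_0e=0$, and $|e|\le Cb^\alpha$ on $S\cap B(x,b)$. By (A3),
$$
\bar F_1(y)=\int K_1R(z\mid\cdot)+\int K_1R'(z\mid\cdot)\,e+O(b^{s\alpha}).
$$
The first integral is $R(z\mid x)+O(b^\beta)$ by (12). By (13) and $\gamma\ge\alpha$, the second is $R'(z\mid x)\int K_0e+O(b^{2\alpha})=O(b^{2\alpha})$. Since $\beta\le s\alpha\le2\alpha$,
$$
|\bar F_1(y)-R\{\bar F_0(y)\mid x\}|\le Cb^\beta.\tag{15}
$$

Let $M_h(y)=\sup_{y'\le y}\bar F_h(y')$. We claim that
$$
|M_1(y)-R\{M_0(y)\mid x\}|\le Cb^\beta\quad\text{whenever }M_0(y)\in[7\iota/8,1-7\iota/8].\tag{16}
$$
The lower bound on $M_1(y)$ follows from (15) at a point where $M_0(y)$ is attained. For the upper bound, take $y'\le y$. If $\bar F_0(y')\ge3\iota/4$, use (15) and the monotonicity of $R$. Otherwise,
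$$
\bar F_1(y')\le R(3\iota/4\mid x)+Cb^\alpha\le R(7\iota/8\mid x)
$$
for large $n$, because $R'\ge1/L$. This proves (16).

Let $W=\max_h\sup_y|\tilde F_h(y\mid x)-\bar F_h(y)|$. If $W\le\iota/8$, neither $\hat\Gamma_h^-$ is zero, and continuity of $M_0$ gives $|M_0\{\hat F_0^{-1}(v\mid x)\}-v|\le W$. Then (16) yields
$$
|\hat R(v\mid x)-R(v\mid x)|\le C(W+b^\beta).
$$
This bound is trivial if $W>\iota/8$. Since $EW\le C(nb^p)^{-1/2}$, the choice $b=n^{-1/(2\beta+p)}$ completes the proof. ∎

### B.3 The upper bound in Theorem 2

Fix $P\in\mathcal P$, and let $\mathcal E_j=\sup_{x\in S,v\in I}E|\hat R_j(v\mid x)-R(v\mid x)|$. Fix $v\in I$ and put $e(x')=F_0\{\hat q(v\mid x')\mid x'\}-v$. The running maximum in (2) does not increase the uniform distance to a distribution function. So, by Appendix B.1, for each $x'\in S$ the event
$$
|e(x')|+|\hat r(x')-r(x')|\le C\delta_n\tag{17}
$$
has probability at least $1-2n^{-2}$.

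Condition on the first halves and on the folds before $j$. By (14), the right side of (3) is within $C(n_jb^p)^{-1/2}$ in mean of $\int K_1T$, where
$$
T(x')=F_1\{\hat q(v\mid x')\mid x'\}-\frac{\hat r(x')}{r(x')}\hat D_{j-1}(v\mid x')\,e(x').
$$
The function $T$ is bounded. On the event (17), its first term equals $R(v\mid x')+R'(v\mid x')e(x')+O(\delta_n^s)$. Since $\delta_n^2\le\delta_n^s$,
$$
|T(x')-R(v\mid x')|\le C\delta_n^s+C\delta_n|\hat D_{j-1}(v\mid x')-R'(v\mid x')| .
$$
By (A3), the last absolute value has mean at most $L\Delta^{s-1}+2\mathcal E_{j-1}/\Delta$. The complement of (17) contributes $O(n^{-2})$ to the mean of $|T-R|$. Fubini's theorem and (12) now give
$$
\mathcal E_j\le C\{b^\gamma+(n_jb^p)^{-1/2}+\delta_n^s+\delta_n\Delta^{s-1}\}+C_1\frac{\delta_n}{\Delta}\mathcal E_{j-1},
$$
where $C_1$ does not depend on $\Delta$, and $b^\gamma$ is read as zero if $\gamma=\infty$.

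Take $\Delta=2C_1\delta_n$. With $b=n^{-1/(2\gamma+p)}$,
$$
\mathcal E_J\le2^{-J}+C\sum_{j=1}^J2^{j-J}\big\{(J+1-j)n^{-\gamma/(2\gamma+p)}+\delta_n^s\big\}\le C\big\{n^{-\gamma/(2\gamma+p)}+\delta_n^s\big\}.\qquad∎
$$

## Appendix C: Lower bounds for arbitrary estimators

### C.1 The term $n^{-\gamma/(2\gamma+p)}$

Take uniform covariates, $F_0=\Phi$ and $b=n^{-1/(2\gamma+p)}$. Compare $F_1=\Phi$ with
$$
F_1(y\mid x)=\Phi\big[y+c(nb^p)^{-1/2}\chi\{(x-x_0)/b\}\big].
$$
For $\gamma=\infty$ we have $b=1$, and the shift is constant on $[0,1]^p$. For small $c$, both models lie in $\mathcal P$, because $\gamma\ge\alpha$. Their Kullback–Leibler divergence is $O(c^2)$, so their total variation distance is at most $1/2$. Their values of $R(1/2\mid x_0)$ differ by a quantity of order $n^{-\gamma/(2\gamma+p)}$. Under one of the two models, any estimator misses by at least half of this difference with probability at least $1/4$.

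### C.2 The term $(\delta_n/\log n)^s$

Use the design $S_w$ of Appendix A.2, now with $w\asymp\delta_n^{1/\alpha}$. Put $m=\lceil2\log_2n\rceil$, $a=cw^\alpha/m$ and $\psi(y)=y+ca^s\cos(y/a)$. For integers $0\le k_1,\dots,k_N\le m$, let $\xi=\pi a\sum_jk_j\chi_j$ and
$$
F_0(y\mid x)=\Phi\{y+\xi(x)\},\qquad F_1(y\mid x)=\Phi\{\psi(y)+\xi(x)\}.
$$
Condition (A2) holds for small $c$, since $\pi ak_j\le\pi cw^\alpha$. If all the $k_j$ are even, then $R\{\Phi(z)\mid x\}=\Phi\{z+ca^s\cos(z/a)\}$ on $S_w$. If all are odd, the cosine changes sign. In both cases the map inside $\Phi$ is mild for small $c$, so the model lies in $\mathcal P$. The two values of $R(1/2\mid x)$ differ by a quantity of order $a^s\asymp(\delta_n/\log n)^s$.

Draw the $k_j$ independently from the Binomial$(m,1/2)$ law, conditioned to be even under one prior and odd under the other. Condition on the covariates, and let $\nu_j$ be the total number of observations in cube $j$. With probability tending to one, every $\nu_j$ is at most $4n/N$.

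In cube $j$, the variables $-Y_{0i}$ and $-\psi(Y_{1i})$ are independent $N(\pi ak_j,1)$. They have a sufficient statistic with law $N(\omega_jk_j,1)$, where $\omega_j=\pi a\sqrt{\nu_j}$. On the event above, $\omega_j^2m\le Cc^2nw^{2\alpha+p}/m\le1$ for small $c$. With $\phi$ the standard normal density, the $L^1$ distance between the two mixture densities of this statistic is
$$
2^{1-m}\Big\|\sum_{k=0}^m(-1)^k\binom mk\phi(\cdot-k\omega_j)\Big\|_1\le2^{1-m}\omega_j^m\|\phi^{(m)}\|_1\le2^{1-m}\omega_j^m\sqrt{m!}\le2^{1-m}.
$$
Here we wrote the $m$th difference as an integral of $\phi^{(m)}$, and used that the $m$th Hermite polynomial has second moment $m!$.

The cubes are conditionally independent, so the two mixtures of data laws are at total variation distance at most $N2^{-m}+o(1)=o(1)$. Every estimator therefore has risk at least $ca^s$. Together with Appendices B.3 and C.1, this proves Theorem 2. ∎
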